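# Minimax Rates for Recurrent Events Analysis When Clinical Visits Are Spaced Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

In electronic health records, time-dependent covariates are seen only at clinical visits. Sun, McCulloch, Marr and Huang showed that the proportional rate model can still be fitted at the root-$n$ rate by inverse-rate weighting, if visiting is at random and the weights are bounded. Scheduled follow-up conflicts with bounded weights, because a patient who has just been seen is rarely called back at once. We determine how far the root-$n$ result extends. Let the rate of non-event visits carry a known nondecreasing factor $q(g)$, where $g$ is the time since the last visit, and let first visits occur at a positive rate from time zero. For bounded covariates, under Lipschitz, moment and nondegeneracy conditions, one formula gives the minimax rate for every such $q$. Suppose, for example, that $q(g)=g^\kappa$ and that covariate increments over a gap $g$ have mean and second moment $O(g)$. Inverse-rate weighting can then lose the root-$n$ rate as soon as $\kappa\ge1$. The minimax rate is $n^{-1/2}$ for $\kappa<2$, $(\log n/n)^{1/2}$ at $\kappa=2$, $n^{-2/(\kappa+2)}$ for $2<\kappa<3$, and $n^{-2/5}$ for $\kappa\ge3$. The last rate is the same as when no patient is ever called back. The lower bound holds even if the visit intensity is known and the baseline functions are constant.

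## 1 Introduction

The proportional rate model (Lin et al., 2000) relates the frequency of a recurrent event to current covariate values and leaves the dependence among events unspecified. In electronic health records, covariates are available only at event visits and at non-event visits, such as check-ups. Li et al. (2016) obtained a root-$n$ estimator by smoothing the values recorded at noninformative non-event visits. Sun et al. (2021) allowed those visits to depend on the observed history, a condition they called visiting at random (VAR). They retained the root-$n$ rate by weighting each visit by its inverse rate.

Their conditions keep the weights bounded. A check-up must therefore be about as likely on the day after a visit as it is three months later, up to a constant factor. Familiar models for scheduled care do not have this property. The visit rate vanishes at short gaps if the gap is Weibull with shape above one, if it is log-normal, or if it has a positive minimum. Patients who were seen recently, including all who just had an event, are then almost absent from the non-event visits. Their event visits cannot fill the hole, because the rate model does not describe the event risk within this subgroup.

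Extreme weights are a recognized difficulty for the inverse-intensity methods of Lin, Scharfstein and Rosenheck (2004). Pullenayegum and Feldman (2013) studied truncated, doubly robust and increment-based estimators for irregular longitudinal outcomes, and Tompkins, Dubin and Wallace (2024) examined trimming. To our knowledge, the best attainable rate has not been determined for recurrent event regression with such weights. The slower rates in Cao et al. (2015) have a different cause, namely that covariates are missing at event times.

The closest theory concerns weak overlap with a single treatment or missingness indicator. Khan and Tamer (2010) showed that root-$n$ estimation can fail there, and Ma and Wang (2020) and Dorn (2025) studied inference after trimming. Mou et al. (2023) gave minimax bounds for linear functionals in terms of a modulus of continuity, in the tradition of Donoho and Liu (1991). Our problem has two further features. First, the weights are largest when the last recorded value is most recent, and so most accurate. Second, the same coefficient applies at all times, while the poorly observed group is created by the visits themselves and is initially empty.

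In this article, we find the minimax rate under VAR for every nondecreasing dependence of the visit rate on the gap. We assume bounded covariates, a positive first-visit rate, a bound on covariate increments, and the regularity conditions in the Appendix. The lower and upper bounds match up to constants that do not depend on the visit schedule. The estimator needs the dependence on the gap to be known, or to be a power with unknown exponent. The two features above produce two thresholds. Take Weibull gaps and covariate increments whose mean and second moment are at most of the order of the gap. Root-$n$ estimation is then possible exactly for shapes below three, whereas inverse-rate weighting can fail from shape two. From shape four onward the rate stays at $n^{-2/5}$.

Section 2 describes the model. Section 3 presents the lower bound, an estimator that attains it, and a lower bound for inverse-rate weighting. Section 4 evaluates the rate for several schedules, and Section 5 discusses the scope of the results. The theorems are proved in the Appendix.

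## 2 Model Setup

We keep the event model of Sun et al. (2021) and add one factor to their visit model. We then describe how quickly a recorded covariate value goes out of date.

### 2.1 The event model

Time is scaled to $(0,1]$. Let $C$ be the censoring time and $Y(t)=I(C\ge t)$. Let $N$ and $O$ count the event and non-event visits during follow-up, with no ties. The left-continuous covariate $Z(t)\in\mathbb R^p$ is recorded at these visits only. We assume

$$
E\{dN(t)\mid Z(t),C\ge t\}=\mu_0(t)\exp\{\beta_0^\top Z(t)\}\,dt. \tag{2.1}
$$

Rate equations are understood in integrated form. Thus (2.1) says that $E\int f\,dN=\int E[Yfe^{\beta_0^\top Z}]\mu_0\,dt$ for every nonnegative $f=f\{t,Z(t)\}$.

### 2.2 The non-event visit model

Let $G(t)$ be the time since the last visit of either type strictly before $t$, and let $\widetilde Z(t)$ be the value recorded then. Up to the first visit, set $G(t)=\infty$ and $\widetilde Z(t)=0$. Let $X(t)\in\mathbb R^{p'}$ be a bounded process observed throughout follow-up, such as baseline factors and summaries of earlier visits. We assume

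$$
E\{dO(t)\mid Z(t),\widetilde Z(t),G(t),X(t),C\ge t\}
=\lambda_0(t)\,q\{G(t)\}\exp\{\alpha_0^\top X(t)\}\,dt. \tag{2.2}
$$

The *gap profile* $q:(0,1]\to[0,1]$ is nondecreasing and left-continuous, and $q(\infty)=1$. The parameters $\beta_0,\alpha_0,\mu_0,\lambda_0$ are unknown, and $n$ independent patients are observed.

The right side of (2.2) involves only observed quantities, so VAR holds. The choice $q\equiv1$ gives the Cox-type visit model of Sun et al. (2021). The choice $q(g)=g^\kappa$ gives the same model with one unbounded covariate added, namely $\log G(t)$ after the first visit. It corresponds to Weibull gaps of shape $\kappa+1$.

### 2.3 The covariate process

Write $\Delta(t)=Z(t)-\widetilde Z(t)$ for the error of the last observation carried forward (LOCF). For a given $a\in[0,1]$ and a constant $L$, we assume that, for every $t$ and every Borel set $B\subset(0,1]$,

$$
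\big|E[Y(t)\Delta(t)I\{G(t)\in B\}]\big|+E[Y(t)|\Delta(t)|^2I\{G(t)\in B\}]\le L\int_B g^a\,dg. \tag{2.3}
$$

When covariates and visit rates are bounded, the case $a=0$ holds automatically for a large enough constant. The case $a=1$ holds if, given the past at any visit, the change in $Z$ over the next $g$ time units has mean and second moment $O(g)$, and a further visit or censoring in that time has probability $O(g)$. This accommodates Lipschitz paths, categorical covariates with bounded transition intensities, and bounded diffusions with bounded coefficients.

Let $\mathcal P(q,a)$ be the class of laws satisfying (2.1)–(2.3) and conditions (C1)–(C4) of the Appendix. These require boundedness, nondegenerate covariates, a second-moment bound on the counting processes, and Lipschitz continuity of $\lambda_0(t)$ and

$$
m(t)=E\{Z(t)\mid C\ge t\}.
$$

The constant $L\ge10+\sqrt p+\sqrt{p'}$ is fixed throughout.

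## 3 Model Estimation

### 3.1 A lower bound for all estimators

For $0\le\delta\le1$, with $1/0=\infty$ and $1/\infty=0$, define

$$
k_\delta(t)=\left\{1+\int_\delta^{t\vee\delta}\frac{g^a}{q(g)}\,dg\right\}^{-1},
\qquad \mathcal I(\delta)=\int_0^1k_\delta(t)\,dt. \tag{3.1}
$$

To interpret these quantities, suppose that LOCF is accepted for gaps up to $\delta$ and corrected by weighting for longer gaps. The bias is of order $\delta^{a+1}$, and $k_\delta(t)$ measures the precision available at time $t$. Balancing squared bias against total precision leads to

$$
\delta_n=\min\{\delta\in(0,1]:n\delta^{2a+2}\mathcal I(\delta)\ge1\},
\qquad r_n=\delta_n^{a+1}. \tag{3.2}
$$

The function $\mathcal I$ is nondecreasing and right-continuous, with $\delta\le\mathcal I(\delta)\le1$. Hence the minimum exists, and

$$
n^{-1/2}\le r_n\le n^{-(a+1)/(2a+3)}. \tag{3.3}
$$

Our main result is that no procedure improves on this balance.

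**Theorem 3.1.** *For every gap profile $q$, every $a\in[0,1]$ and every $n\ge1$, there are two laws in $\mathcal P(q,a)$ such that any estimator $\check\beta$ satisfies*

$$
P\big(|\check\beta-\beta_0|\ge r_n/300\big)\ge 2/5
$$

*under at least one of them. Under both laws there is no censoring, the non-event visit intensity is $q\{G(t)\}$, the covariates are binary with at most two jumps, and $\mu_0(t)$ and the distribution of $Z(t)$ do not depend on $t$.*

*If $Q=\int_0^1q(g)g^{-1}dg<\infty$, the laws can also be chosen so that the covariate path is independent of the non-event visit times given the event times. In that case $300$ is replaced by $300\sqrt{1+Q}$.*

The two laws give the same distribution to the event times and the covariates recorded at events. They give different population means to $Z(t)$, which forces different values of $\beta_0$. At each time, the difference in means is divided among patients according to the time since their event, so that it is as hard to detect as possible. The second assertion shows that the difficulty does not depend on check-ups having any effect on the patient.

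### 3.2 An estimator that attains the bound

Model (2.1) implies

$$
E\big[\{Z(t)-m(t)\}e^{-\beta_0^\top Z(t)}\,dN(t)\big]=0. \tag{3.4}
$$

Sun et al. (2021, Section 3.2) use this weighting of event visits when they exchange the two visit processes. Its advantage here is that only the mean $m(t)$ has to be estimated.

The procedure has three steps. First, let $\widehat\alpha$ maximize over $|\alpha|\le L$ the log partial likelihood

$$
\frac1n\sum_{i=1}^n\int_0^1\Big[\alpha^\top X_i(t)-\log\sum_{l=1}^nY_l(t)q\{G_l(t)\}e^{\alpha^\top X_l(t)}\Big]dO_i(t).
$$

Second, divide $(0,1]$ into $J=\lceil2/r_n\rceil$ bins $B_j=((j-1)h,jh]$, where $h=1/J$. Put $k_j=k_{\delta_n}(jh)$ and $\pi_j=k_j/\sum_lk_l$, and discard bins with $k_j=0$. Write

$$
\langle f\,dO\rangle_j=\frac1{nh}\sum_{i=1}^n\int_{B_j}f_i(t)\,dO_i(t),
$$

and use the same notation with $dN$ or $dt$. Define

$$
\widehat\lambda_j=\frac{\langle e^{-\widehat\alpha^\top X}dO\rangle_j}{\langle Yq(G)\,dt\rangle_j},
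\qquad
\widehat m_j=\Pi\left[\frac{\langle Y\widetilde Z\,dt\rangle_j+\widehat\lambda_j^{-1}\big\langle I(G>\delta_n)\,\Delta\, q(G)^{-1}e^{-\widehat\alpha^\top X}dO\big\rangle_j}{\langle Y\,dt\rangle_j}\right]. \tag{3.5}
$$

Here $\Pi$ is projection onto the ball of radius $2L$, and $\widehat m_j=0$ if a denominator vanishes. Formula (3.5) is an augmented inverse-weighted mean in the sense of Robins, Rotnitzky and Zhao (1994), with LOCF as the prediction.

Third, let $\widehat\beta$ minimize over $|\beta|\le L$ the convex function

$$
\ell(\beta)=\sum_j\pi_j\big\langle\exp\{-\beta^\top(Z-\widehat m_j)\}\,dN\big\rangle_j .
$$

Its gradient is a weighted sample version of (3.4). A loss of this form appears in Vuffray et al. (2016). The weights $\pi_j$ favor well-observed periods, in the spirit of Crump et al. (2009), but they do not change the target because $\beta_0$ is constant.

If $q(g)=g^\kappa$ with $\kappa\in[0,L]$ unknown, we estimate $(\alpha_0,\kappa)$ jointly in the first step, using only person-time with $G(t)>1/2$. We use $\widehat\kappa\in[0,L]$ in (3.5). To compute $\delta_n$, the bins and the weights $\pi_j$, we round $\widehat\kappa$ down to a multiple of $1/\log n$.

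**Theorem 3.2.** *Suppose that $a$ and $L$ are known.*

*(a) If $q$ is known, then for all $n\ge1$ and $M>0$,*

$$
\sup_{P\in\mathcal P(q,a)}P\big(|\widehat\beta-\beta_0|\ge Mr_n\big)\le c_1/M,
$$

*where $c_1$ depends only on $L$, $p$ and $p'$.*

*(b) If $q(g)=g^\kappa$ with unknown $\kappa\in[0,L]$, then $\widehat\beta-\beta_0=O_p(r_n)$, uniformly over $\kappa$ and over the laws in $\mathcal P(q,a)$ that satisfy the nondegeneracy condition (C5).*

Theorems 3.1 and 3.2 show that $r_n$ is the minimax rate. Since their constants are free of $q$, the profile may change with $n$.

### 3.3 The inverse-rate-weighted estimator

For scalar $Z$, the estimator $\widetilde\beta$ of Sun et al. (2021) is a root of

$$
U(\beta)=\frac1n\sum_i\int_0^1\{Z_i(t)-\widehat{\mathcal E}(t\vee h_n,\beta)\}\,dN_i(t),
$$

where

$$
\widehat{\mathcal E}(t,\beta)=\frac{\sum_{i,k}K\{(t-V_{ik})/h_n\}\,w_{ik}Z_i(V_{ik})e^{\beta Z_i(V_{ik})}}{\sum_{i,k}K\{(t-V_{ik})/h_n\}\,w_{ik}e^{\beta Z_i(V_{ik})}}.
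$$

The $V_{ik}$ are the non-event visit times and the $w_{ik}$ are inverse-rate weights. We take $K$ to be the Epanechnikov kernel, read $0/0$ as $0$, and put $\widetilde\beta=\infty$ if there is no root.

Consider a law without censoring under which $N$ is a unit Poisson process, $O$ has intensity $q\{G(t)\}$ given $N$, and $Z$ is a time-constant fair sign independent of both. With $X$ a vector of independent fair signs, this law belongs to $\mathcal P(q,1)$ and has $\beta_0=0$.

**Theorem 3.3.** *Under this law, suppose that $q>0$ is fixed, $h_n\to0$ and $nh_n\to\infty$. Let the $w_{ik}$ be functions of the visit times that, with probability tending to one, all lie within a factor of two of $1/q\{G_i(V_{ik})\}$. There are absolute constants $c_2,M_0>0$ such that*

$$
\liminf_{n\to\infty}P\big(|\widetilde\beta-\beta_0|\ge c_2\sqrt{M/n}\big)\ge 1/10
\qquad\text{whenever}\quad M_0\le M<\int_0^{1/2}\frac{dg}{q(g)} .
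$$

*In particular, $\widetilde\beta$ is not root-$n$ consistent if the integral diverges.*

## 4 Rates Under Common Visit Schedules

For a fixed profile, the minimax rate is $n^{-1/2}$ if and only if

$$
\int_0^1\frac{g^a}{q(g)}\,dg<\infty .
$$

Indeed, a finite integral gives $\mathcal I(0)>0$ and $r_n^2\le1/\{n\mathcal I(0)\}$. If the integral is infinite, monotonicity of $q$ makes it infinite over every $(0,t)$. Then $\mathcal I(\delta)\to0$ as $\delta\to0$, and $nr_n^2\ge1/\mathcal I(\delta_n)\to\infty$. We now evaluate $r_n$ in four scenarios.

**(I) Weibull gaps.** Let $q(g)=g^\kappa$ and $\gamma=\kappa-a-1$. The rate is root-$n$ if $\gamma<0$. If $\gamma=0$, then $k_\delta(t)=\{1+\log(t/\delta)\}^{-1}$ for $t>\delta$, and splitting the integral at $\sqrt\delta$ gives $\mathcal I(\delta)\asymp1/\log(1/\delta)$. If $\gamma>0$, then $k_\delta(t)\asymp\delta^\gamma$ for $t\ge2\delta$, so $\mathcal I(\delta)\asymp\delta+\delta^\gamma$. Table 1 follows from (3.2).

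*Table 1: Minimax rates for $q(g)=g^\kappa$*

| Range of $\kappa$ | Rate | Range when $a=1$ | Rate when $a=1$ |
|---|---|---|---|
| $\kappa<a+1$ | $n^{-1/2}$ | $\kappa<2$ | $n^{-1/2}$ |
| $\kappa=a+1$ | $(\log n/n)^{1/2}$ | $\kappa=2$ | $(\log n/n)^{1/2}$ |
| $a+1<\kappa<a+2$ | $n^{-(a+1)/(\kappa+a+1)}$ | $2<\kappa<3$ | $n^{-2/(\kappa+2)}$ |
| $\kappa\ge a+2$ | $n^{-(a+1)/(2a+3)}$ | $\kappa\ge3$ | $n^{-2/5}$ |

By Theorem 3.3, inverse-rate weighting can fail to be root-$n$ consistent for every $\kappa\ge1$. When $a=0$, no estimator is uniformly root-$n$ consistent in that range. When $a=1$, the proposed estimator restores the rate on $1\le\kappa<2$. The thresholds do not involve rigid schedules: Weibull gaps with $\kappa=1,2,3$ have coefficients of variation of about $0.52$, $0.36$ and $0.28$.

**(II) Log-normal gaps.** If $q(g)=O(g^{a+2})$, comparison with Scenario I gives $\mathcal I(\delta)\asymp\delta$, so the upper end of (3.3) is the rate. This includes every profile that agrees near zero with a log-normal hazard. It also includes $q\equiv0$, under which no non-event visit ever follows an earlier visit. For these schedules, return visits do not improve the order of the worst-case error.

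**(III) A minimum gap.** Let $q(g)=I(g>g_0)$. Then $\mathcal I(\delta)=\delta$ for $\delta<g_0$, and $\mathcal I(\delta)\ge1/2$ otherwise. For $a=1$, uniformly in $g_0$,

$$
r_n\asymp\max\big\{n^{-1/2},\ \min(g_0^2,\,n^{-2/5})\big\}.
$$

The root-$n$ rate survives exactly when $g_0=O(n^{-1/4})$.

**(IV) Infrequent return visits.** Let $q\equiv q_0>0$, so that the weights are bounded. For $a=1$, we have $nr_n^2\to1/\mathcal I(0)$, where

$$
\mathcal I(0)=\sqrt{2q_0}\,\arctan\big(1/\sqrt{2q_0}\big)\asymp\sqrt{q_0}.
$$

For small $q_0$ and large $n$, the minimax error is of order $n^{-1/2}q_0^{-1/4}$. Theorem 3.3 gives an error of order at least $n^{-1/2}q_0^{-1/2}$ for inverse-rate weighting. The possible gain is thus unbounded even among schedules with bounded weights.

## 5 Discussion

The slow rates come from the marginal nature of model (2.1). Suppose that (2.1) also holds conditionally on no visit before $t$, as it does in a proportional intensity model whose history includes both visit types. One may then censor each patient at the first visit. The censored data satisfy (2.2) with $q\equiv1$, and (2.3) is vacuous. If they satisfy (C1)–(C4), Theorem 3.2 gives the root-$n$ rate for every schedule. When visits are spaced apart, leaving the event history unmodeled can therefore cost a power of $n$.

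The guarantee $r_n\le n^{-(a+1)/(2a+3)}$ relies on the start of follow-up, when few patients have had a visit. It needs a positive first-visit rate near time zero and a coefficient that is constant in time. As in the transplant study of Sun et al. (2021), no measurement at time zero is assumed. Other designs may have other rates.

Our bounds are worst-case statements over $\mathcal P(q,a)$, and a subclass such as differentiable covariate paths may allow faster estimation. The class also permits unbounded numbers of visits, as the simulations of Sun et al. do, although their theorem assumes bounded counts. We have not derived limit distributions, and we have not treated an unknown $a$ or a nonparametric unknown $q$.

## APPENDIX

The class $\mathcal P(q,a)$ is defined by (2.1)–(2.3) and the following conditions, for $t\in(0,1]$.

**(C1)** $|Z(t)|$, $|X(t)|$, $|\beta_0|$ and $|\alpha_0|$ are at most $L$.

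**(C2)** The functions $\mu_0$ and $\lambda_0$ take values in $[1/L,L]$. The functions $\lambda_0$ and $m$ are $L$-Lipschitz.

**(C3)** $E[Y(t)q\{G(t)\}]\ge1/L$. The eigenvalues of $\operatorname{var}\{Z(t)\mid C\ge t\}$ and of $\int_0^1v(t)dt$ are at least $1/L$, where $v(t)$ is the covariance matrix of $X(t)$ under the law weighted by $Y(t)q\{G(t)\}$.

**(C4)** $E(\int f\,dN)^2\le L\,E\int f^2dN$ for all $f=f\{t,Z(t)\}$. The same holds for $O$, with $f=f\{t,Z(t),\widetilde Z(t),G(t),X(t)\}$.

By the Cauchy–Schwarz inequality, (C4) holds for a count bounded by $L$. It holds with constant 4 for a process with intensity at most one in a filtration that makes $f$ predictable. To see this, split the integral into its martingale and compensator parts, each of which has second moment at most $E\int f^2dO$.

One more condition is used only in Theorem 3.2(b). Let $X^+(t)$ be $X(t)$ with $\log\{G(t)\wedge1\}$ appended, and let $Y^+(t)=Y(t)I\{G(t)>1/2\}$.

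**(C5)** For a fixed $c_0>0$, $EY^+(t)\ge c_0$ and the eigenvalues of $\int_0^1\operatorname{var}\{X^+(t)\mid Y^+(t)=1\}dt$ are at least $c_0$.

### Proof of Theorem 3.1

It suffices to construct one coordinate of $Z$. The other coordinates, and those of $X$, are independent time-constant fair signs with zero coefficients. We set $C=1$.

*Step 1: dividing the perturbation.* Put $\delta=\delta_n/2$ and $\rho=\delta^{a+1}/2$. Then $\rho\ge r_n/8$, and (3.2) gives $\rho^2\mathcal I(\delta)<1/(4n)$. Let $q_\epsilon=q\vee\epsilon$, and let $k^\epsilon$ be $k_\delta$ computed from $q_\epsilon$. By monotone convergence, we can fix $\epsilon>0$ with $\rho^2\int_0^1k^\epsilon<1/(4n)$.

Define $\eta(t)\in(0,\rho]$ by

$$
\eta(t)+\int_0^tg^a\min\{1,\eta(t)/q_\epsilon(g)\}\,dg=\rho. \tag{A.1}
$$

As a function of $\eta$, the left side is continuous, vanishes at zero and has slope at least one. As a function of $t$, it is nondecreasing and Lipschitz. Hence $\eta(t)$ is unique, continuous and nonincreasing.

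We claim that $\eta(t)\le\rho k^\epsilon(t)$. This is clear for $t\le\delta$. Let $t>\delta$. If $\eta(t)>q_\epsilon(\delta)$, the left side of (A.1) would exceed $\delta^{a+1}/(a+1)\ge\rho$. So the minimum in (A.1) equals $\eta(t)/q_\epsilon(g)$ for $g\ge\delta$, and the claim follows on dropping the integral over $(0,\delta)$.

For $0<g\le1-s$, put

$$
\phi_s(g)=\min\{1,\eta(s+g)/q_\epsilon(g)\}.
$$

This function of $g$ is nonincreasing and left-continuous, and $q(g)\phi_s(g)\le\eta(s+g)$. Substituting $t=s+g$ and using (A.1), we obtain

$$
W:=\int_0^1\eta(t)^2dt+\int_0^1\!\!\int_0^{1-s}q(g)g^a\phi_s(g)^2\,dg\,ds
\le\rho\int_0^1\eta(t)\,dt<\frac1{4n}. \tag{A.2}
$$

*Step 2: the laws $P_\theta$, for $0\le\theta\le1/6$.* Draw $N(1)$ uniformly from $\{0,1,2\}$, and draw the event times independently and uniformly. Given the events, generate $O$ with intensity $q\{G(t)\}$. Draw an independent fair sign $\xi$. If $N(1)=2$, set $Z\equiv\xi$. Otherwise define an origin $s$ and three functions of $g\in(0,1-s]$:

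- If $N(1)=1$, let $s$ be the event time and $(b,\psi,\phi)=(g^a,q,\phi_s)$.
- If $N(1)=0$, let $s=0$ and $(b,\psi,\phi)=(1,1,\eta)$.

In both cases, the time $V$ from $s$ to the next non-event visit has hazard $\psi$. Its survival function satisfies $R(g)\ge1/e$. Set

$$
x_{-1}(g)=\frac{b(g)\phi(g)}{R(g)},\qquad x_{1}(g)=\int_0^gx_{-1}(u)\psi(u)\,du .
$$

Both functions lie between $0$ and $e\,b(g)$. Given $\xi$ and the events, and independently of $O$, draw a possibly empty interval $(S,S']$ such that

$$
P\{g\in(S,S']\}=b(g)/2+\theta x_\xi(g). \tag{A.3}
$$

Such an interval exists. Each of $b$, $x_1/e$ and $x_{-1}/e=\{b/(eR)\}\phi$ is the product of a nondecreasing and a nonincreasing left-continuous function with values in $[0,1]$. Any such product equals $P(S<g)P(S'\ge g)$ for suitable independent $S$ and $S'$. Mix the intervals for $b$ and $x_\xi/e$ with probabilities $1/2$ and $e\theta$, and otherwise take the empty interval.

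Finally, set $Z(t)=\xi$ for $t\le s$, and

$$
Z(s+g)=\xi\,[1-2I\{g\wedge V\in(S,S']\}].
$$

The path is thus held constant after time $s+V$. It is left-continuous and has at most two jumps.

*Step 3: $P_\theta$ belongs to $\mathcal P(q,a)$.* Put $x=x_{-1}-x_1$. Averaging (A.3) over $\xi$ shows that, given the visit times, $Z(s+g)$ has mean $\theta x(g\wedge V)$. Since $(Rx_1)'=\psi Rx$ almost everywhere,

$$
E\,x(g\wedge V)=R(g)x(g)+\int_0^g\psi Rx=R(g)x_{-1}(g)=b(g)\phi(g).
$$

By (A.1), for every $t$,

$$
EZ(t)=\frac\theta3\Big\{\eta(t)+\int_0^t(t-s)^a\phi_s(t-s)\,ds\Big\}=\frac{\theta\rho}3=:m_\theta. \tag{A.4}
$$

Events occur at mean rate one, and the value recorded at each event is the independent fair sign $\xi$. So (2.1) is equivalent to $(1+zm_\theta)\mu_0e^{\beta_0z}=1$ for $z=\pm1$. This holds with

$$
\beta_0=-\operatorname{artanh}(m_\theta),\qquad\mu_0=(1-m_\theta^2)^{-1/2}. \tag{A.5}
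$$

Consider the filtration generated by the past of $O$, with all the other random draws included at time zero. In it, $Z$, $\widetilde Z$ and $G$ are predictable and $O$ has intensity $q(G)$. This gives (2.2), with $\lambda_0=1$ and $\alpha_0=0$. Together with $N(1)\le2$, it also gives (C4). Conditions (C1)–(C3) follow from (A.4), (A.5) and the fact that a patient has no visits with probability $1/(3e)$.

On $\{G(t)<\infty\}$, we can have $\Delta(t)\ne0$ only if $N(1)=1$, the last visit was the event, and $G(t)\in(S,S']$. The right side of (A.3) is at most $b(g)$, so

$$
P\{\Delta(t)\ne0,\ G(t)\in B\}\le\tfrac13\int_Bg^a\,dg.
$$

As $|\Delta|\le2$, condition (2.3) holds.

These laws also satisfy (C5) with an absolute constant. Indeed, for $t\ge3/4$, both $\{G(t)=\infty\}$ and $\{1/2<G(t)<3/4\}$ have probability at least $1/(12e)$.

*Step 4: the two laws are close.* A patient's data are determined by $\xi$, the visit times and, when $N(1)\le1$ and $V\le1-s$, the indicator of $V\in(S,S']$. Only this indicator has a conditional law that depends on $\theta$. By (A.3), its chi-squared divergence from the case $\theta=0$ is at most $4\theta^2x_\xi(V)^2/b(V)$.

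Because $V$ has density $\psi R$,

$$
E\{x_{-1}(V)^2/b(V);\ V\le1-s\}\le e\int_0^{1-s}\psi b\phi^2 .
$$

The Cauchy–Schwarz inequality and $\int_0^g\psi b\le b(g)$ give

$$
x_1(g)^2/b(g)\le e^2\int_0^{1-s}\psi b\phi^2 .
$$

Averaging over the events, the divergence for one patient is at most $\frac43e^2\theta^2W$. For $\theta=1/6$, this is below $0.07/n$ by (A.2).

Kullback–Leibler divergence is at most chi-squared divergence and adds over patients. Pinsker's inequality therefore bounds the total variation distance between the two samples by $\sqrt{0.035}<1/5$. By (A.5), the two coefficients differ by at least $\theta\rho/3\ge r_n/144$. The events that $\check\beta$ lies within $r_n/300$ of each are thus disjoint, so the two error probabilities sum to at least $4/5$. This is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), and it proves the first assertion.

*Step 5: visits without effect on the covariate.* Suppose that $Q<\infty$. Keep $\xi$, the visit times and $(s,b,\psi,\phi)$, and extend $\phi$ by zero beyond $1-s$. Independently of $O$ and of each other, draw $S$ and $S'$ with

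$$
P(S<g)=b(g)\quad(0<g\le1),\qquad
P(S'\ge g)=\frac{2-g}4+\theta I(\xi=-1)\phi(g)\quad(0<g\le2).
$$

Let $Z=-\xi$ on $(s+S,s+S']$ and $Z=\xi$ elsewhere. Given the events, $Z$ is independent of $O$, and $Z(s+g)$ again has mean $\theta b(g)\phi(g)$. All of Step 3 carries over, except the verification of (2.3).

For that condition, let $0<u<t$ and $g=t-u$. A change from $\xi$ at time $u$ to $-\xi$ at time $t$ requires $N(1)=1$ and $s+S\in[u,t)$. This has probability at most $g/3$. By (A.1),

$$
P\{Z(t)=-\xi\}=\frac{2-t}{12}+\int_0^t\frac{y^a(2-y)}{12}\,dy+\frac{\theta\rho}6,
$$

which decreases at rate at most $1/12$. The reverse change therefore has probability at most $g/3+g/12$, and so $P\{Z(u)\ne Z(t)\}\le g$. Given the whole covariate path, $O$ has intensity at most one. Separating the cases where the last visit was an event or a non-event visit, we get

$$
P\{\Delta(t)\ne0,\ G(t)\in B\}\le\int_B(g^a/3+g)\,dg .
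$$

Thus (2.3) holds with constant 8.

To bound the divergence, condition on $\xi$ and the visit times. Let $s+g_1<\dots<s+g_\nu$ be the visits after $s$, and put $b(g_0)=0$ and $g_{\nu+1}=2$. The probability that exactly the visits $k,\dots,l$ record $-\xi$ is

$$
\{b(g_k)-b(g_{k-1})\}\Big[\frac{g_{l+1}-g_l}4+\theta I(\xi=-1)\{\phi(g_l)-\phi(g_{l+1})\}\Big].
$$

When $\theta=0$, the pattern in which no visit records $-\xi$ has probability at least $1/2$. By the Cauchy–Schwarz inequality, it contributes no more to the chi-squared divergence than all other patterns together. Summing over $k$ bounds the conditional divergence by

$$
8\theta^2\sum_{l=1}^\nu\frac{b(g_l)\phi(g_l)^2}{g_{l+1}-g_l}.
$$

Given the past at visit $l$, the gap to a further visit has density at most $q$. If there is none, then $g_{l+1}-g_l\ge1$. The conditional mean of $1/(g_{l+1}-g_l)$ is thus at most $1+Q$. Also, since $q$ is nondecreasing, the visit intensity at $s+g$ is at most $\psi(g)$.

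The divergence for one patient is therefore at most $\frac83\theta^2(1+Q)W$. For $\theta=1/(6\sqrt{1+Q})$, this is below $1/(54n)$, and we conclude as in Step 4. ∎

### Proof of Theorem 3.2

Write $r=r_n$ and $\delta=\delta_n$. In part (a), the constant $c>0$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $(L,p,p')$. It suffices to show that

$$
P(|\widehat\beta-\beta_0|\ge Mr)\lesssim M^{-1}+r. \tag{A.6}
$$

Indeed, the probability is zero unless $r\le2L/M$. We may assume that $r$ is small, since otherwise (A.6) is trivial.

*Step 1: the visit parameter.* For $k=0,1,2$, let

$$
H^{(k)}(t)=n^{-1}\sum_iY_i(t)q\{G_i(t)\}X_i(t)^{\otimes k}e^{\alpha_0^\top X_i(t)}.
$$

Let $\bar X(t)$ and $\bar V(t)$ be the weighted mean and covariance formed from these sums. At $\alpha_0$, the gradient and negative Hessian of the log partial likelihood are $n^{-1}\sum_i\int(X_i-\bar X)dO_i$ and $n^{-1}\sum_i\int\bar V\,dO_i$.

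Both $\bar X$ and $\bar V$ are bounded, and $EH^{(0)}\ge c$. They therefore differ from their population versions by $O(\sum_k|H^{(k)}-EH^{(k)}|)$. Given patient $i$, this difference has mean $O(n^{-1/2})$ at every $t$. Substituting the population versions thus changes the gradient and Hessian by $O(n^{-1/2})$ in mean.

After the substitution, both are averages of independent terms with bounded variance, by (C4). The gradient has mean zero by (2.2). The mean of the negative Hessian has eigenvalues at least $c$ by (C3). Here we use that multiplying weights by factors bounded above and below changes a weighted covariance by at most a constant factor. The same fact extends the Hessian bound to all $|\alpha|\le L$. Strong concavity and Markov's inequality yield

$$
P(|\widehat\alpha-\alpha_0|\ge Mn^{-1/2})\lesssim M^{-1}+n^{-1/2}. \tag{A.7}
$$

*Step 2: variances.* Put $\bar k=\sum_jhk_j$. The function $k_\delta$ is nonincreasing and $h\le r/2\le\mathcal I(\delta)/2$. Hence $\bar k\ge\mathcal I(\delta)-h\ge\mathcal I(\delta)/2$, and $1/(n\bar k)\le2r^2$.

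Let $\widehat A_j$ collect the five averages in (3.5) and the three averages

$$
T_j^{(k)}=\langle Z^{\otimes k}e^{-\beta_0^\top Z}dN\rangle_j,\qquad k=0,1,2.
$$

Let $A_j$ be the same vector with $\alpha_0$ in place of $\widehat\alpha$, and let $A_j^0=EA_j$. In a retained bin, $q(G)>0$ whenever $G>\delta$. For $t\in B_j$, condition (2.3) and a bounded contribution from $\{G=\infty\}$ give

$$
E\big[Y|\Delta|^2I(G>\delta)/q(G)\big]\lesssim1+\int_\delta^{t\vee\delta}\frac{g^a}{q(g)}\,dg\le\frac1{k_j}.
$$

All the other integrands in $A_j$ are bounded. By (C4), (2.1) and (2.2), it follows that $E|A_j-A_j^0|^2\lesssim1/(nhk_j)$. Since $J\le3/r$,

$$
\sum_j\pi_jE|A_j-A_j^0|^2\lesssim\frac J{n\bar k}\lesssim r. \tag{A.8}
$$

For bounded nonrandom matrices $D_j$, apply (C4) to the integrals over all bins at once. This gives

$$
E\Big|\sum_j\pi_jD_j(A_j-A_j^0)\Big|^2\lesssim\frac1{n\bar k^2}\sum_j\frac{hk_j^2}{k_j}\lesssim r^2. \tag{A.9}
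$$

Finally,

$$
\sum_j\pi_j|\widehat A_j-A_j|\lesssim|\widehat\alpha-\alpha_0|\sum_j\pi_j\big\langle\{1+I(G>\delta)|\Delta|/q(G)\}\,dO\big\rangle_j . \tag{A.10}
$$

The sum on the right has bounded mean, and its variance is $O(r^2)$ by the calculation in (A.9).

*Step 3: bias.* Write $\widehat m_j=F(\widehat A_j)$. At $A_j^0$, all denominators in (3.5) are bounded below. The ratio that replaces $\widehat\lambda_j$ is a weighted average of $\lambda_0$ over $B_j$, so it equals $\lambda_0(t)\{1+O(h)\}$ on that bin. By (2.2), the numerator of the bracket in (3.5) becomes

$$
\frac1h\int_{B_j}\big(E[YZ]-E[Y\Delta I(G\le\delta)]\big)\,dt+O(h).
$$

The second expectation is $O(\delta^{a+1})=O(r)$ by (2.3). Since $m$ is Lipschitz,

$$
|F(A_j^0)-m(t)|\lesssim r\qquad(t\in B_j). \tag{A.11}
$$

For small $r$, the projection $\Pi$ is thus inactive on a ball of fixed radius about $A_j^0$.

*Step 4: the gradient.* We have $\nabla\ell(\beta_0)=\sum_j\pi_j\Psi(\widehat A_j)$, where

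$$
\Psi(A)=e^{\beta_0^\top F(A)}\{F(A)T^{(0)}-T^{(1)}\}.
$$

Equations (3.4) and (A.11) give $|\Psi(A_j^0)|\lesssim r$. On a ball of fixed radius about $A_j^0$, the function $\Psi$ has bounded first and second derivatives. Everywhere, $|\Psi|\lesssim|T^{(0)}|+|T^{(1)}|$, and these coordinates are the same in $\widehat A_j$ and $A_j$. Consequently,

$$
\big|\Psi(\widehat A_j)-\Psi(A_j^0)-\Psi'(A_j^0)(A_j-A_j^0)\big|\lesssim|A_j-A_j^0|^2+|\widehat A_j-A_j| .
$$

This is Taylor's theorem when both distances on the right are below a small constant. Otherwise the right side is at least $c(1+|A_j-A_j^0|)$, which dominates the left side up to a constant.

Sum over $j$, and use (A.7)–(A.10) with $n^{-1/2}\le r$. We obtain

$$
P(|\nabla\ell(\beta_0)|\ge Mr)\lesssim M^{-1}+r .
$$

*Step 5: curvature.* For every nonrandom $z$, the matrix $E\langle(Z-z)^{\otimes2}e^{-\beta_0^\top Z}dN\rangle_j$ has eigenvalues at least $L^{-3}$, by (2.1), (C2) and (C3). Uniformly in $|z|\le2L$, its sample version differs from it by $O(|A_j-A_j^0|)$.

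All exponential factors in $\nabla^2\ell$ are bounded above and below. So, throughout $|\beta|\le L$, the smallest eigenvalue of $\nabla^2\ell(\beta)$ is at least $c-O(\sum_j\pi_j|A_j-A_j^0|)$. By (A.8) and the inequalities of Jensen and Markov, it is at least $c/2$ outside an event of probability $O(r)$. Then $\ell(\widehat\beta)\le\ell(\beta_0)$ implies $|\widehat\beta-\beta_0|\lesssim|\nabla\ell(\beta_0)|$. This proves (A.6) and part (a).

*Step 6: unknown $\kappa$.* The covariate $X^+$ is bounded where $Y^+=1$. Under (C5), Step 1 applies to the joint fit and shows that $(\widehat\alpha,\widehat\kappa)$ is uniformly root-$n$ consistent. With probability tending to one, $\widehat\kappa$ and its rounded value $\kappa'$ are within $2/\log n$ of $\kappa$. This leaves at most five values of $\kappa'$, so by a union bound we may treat $\kappa'$ as fixed.

For $g\ge n^{-1/2}$, the ratio $g^{\kappa'}/g^\kappa$ lies in $[1/e,e]$. Every profile has $\delta_n\ge n^{-1/2}$. Using $\kappa'$ therefore changes the relevant functions $k_\delta$ by a factor of at most $e$, and changes $r_n$ by a factor of at most $\sqrt e$. Steps 2–5 remain valid, with $A_j$ computed at $(\alpha_0,\kappa)$, once we bound the left side of (A.10).

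Replacing $\kappa$ by $\widehat\kappa$ changes $g^\kappa$ by at most $|\widehat\kappa-\kappa||\log g|$. For $g>\delta$, it changes $g^{-\kappa}$ by at most $e|\widehat\kappa-\kappa||\log g|\,g^{-\kappa}$. Moreover,

$$
E\big[Y(t)\,|\log\{G(t)\wedge1\}|\big]\le E\int_0^t|\log(t-u)|\,d(N+O)(u)\lesssim1 .
$$

Hence $\sum_j\pi_j|\widehat A_j-A_j|=O_p(n^{-1/2})$ uniformly, which proves part (b). ∎

### Proof of Theorem 3.3

Write $Z_i\equiv\xi_i$. The derivative of $\widehat{\mathcal E}$ in $\beta$ is a weighted variance of signs, so $|U'(\beta)|\le n^{-1}\sum_iN_i(1)$. With probability tending to one, it follows that $|\widetilde\beta|\ge|U(0)|/2$. Also,

$$
nU(0)=\sum_i\xi_i\{N_i(1)-\omega_i\},\qquad\omega_i=\sum_k\omega_{ik},
$$

where $\omega_{ik}\ge0$ is the normalized kernel weight of visit $V_{ik}$, summed over all event times. These coefficients are independent of the signs.

Place $\lfloor1/(2h_n)\rfloor$ disjoint cells of length $h_n/2$ in $[1/2,3/4]$. Call a cell good if, pooling all patients:

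1. it contains at least $nh_n/4$ events;
2. the sum of $1/q(G)$ over non-event visits within $h_n$ of the cell is at most $250nh_n$;
3. the sum of $1/q(G)^2$ over its non-event visits is at least $Mnh_n/(4e)$.

The first property has probability tending to one. The sum in the second has mean $5nh_n/2$, so that property has probability at least $0.99$.

For the third, fix $\epsilon>0$ with $\int_\epsilon^{1/2}dg/q(g)\ge M$. When $t\ge1/2$, the density of $G(t)$ at $g<1/2$ is at least $e^{-2g}\ge1/e$, as one sees from an event at $t-g$ followed by no visit. Restricted to $G>\epsilon$, the sum therefore has mean at least $Mnh_n/(2e)$. Its variance is $O(nh_n)$ by (C4). So the third property has probability tending to one, uniformly over cells.

By Markov's inequality, at least half the cells are good with probability at least $0.98-o(1)$. In a good cell, the kernel between any event and any non-event visit is at least $3K(0)/4$. The first two properties then give $\omega_{ik}\ge c/q\{G_i(V_{ik})\}$ for its visits, and the third gives

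$$
\sum_i\omega_i^2\ge\sum_{i,k}\omega_{ik}^2\ge c'Mn,
$$

where $c$ and $c'$ are absolute constants. With probability tending to one, $\sum_iN_i(1)^2\le3n$. For $M\ge M_0=12/c'$, the triangle inequality then yields

$$
\sigma^2:=\sum_i\{N_i(1)-\omega_i\}^2\ge c'Mn/4 .
$$

Given the visit times, $nU(0)$ has second moment $\sigma^2$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, $|nU(0)|\ge\sigma/2$ with conditional probability at least $3/16$. Since $0.98\times3/16>1/10$, the theorem follows. ∎
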